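\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{exmp}[thm]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sbar}{\bar s}
\newcommand{\Hadj}{H_{\mathrm{adj}}}
\newcommand{\Hdis}{H_{\mathrm{dis}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When does the perturbation score measure the relaxation time?\\ Curveball algorithms on half-regular bipartite graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence of Curveball algorithms is often judged by the perturbation score, the fraction of displaced edges. We determine when this score relaxes as slowly as the chain itself, for bipartite graphs whose $n\ge3$ trading vertices have equal degree. Let $\sbar$ be the mean number of neighbours that one such vertex can offer another. The expected score always relaxes in $n-1$ trades, or about two global trades. Outside two degenerate families, the true relaxation times are of order $n(1+1/\sbar)$ and $1+1/\sbar$, whatever the degrees on the other side. The score is asymptotically exact as $n,\sbar\to\infty$, but it can be wrong by a factor $n/2$. For the same graphs we find the spectral gap of the switching model up to a constant factor.
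\end{abstract}

\section{Introduction}

Random bipartite graphs with fixed degrees are a standard null model in ecology and network science. The Curveball algorithm \cite{Verhelst,Strona} samples them by letting two random vertices on one side reshuffle the neighbours that they do not share. Carstens, Berger and Strona \cite{CBS} introduced the Global Curveball algorithm, in which these vertices are paired off and all pairs trade at once.

To compare their algorithms, they recorded the \emph{perturbation score}, the fraction of the initial edges that are absent from the current graph. The time at which it levels off served as their estimate of the mixing time. This practice continues: Strona and Clemente \cite{SC} fit an exponential curve to the score and derive run lengths from its relaxation time. The score is only one statistic, however, and others could relax more slowly. In this paper we ask when the relaxation time of the score is that of the chain.

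The known bounds are too coarse to decide this. Let $n$ be the number of trading vertices. Mikl\'os, Erd\H{o}s and Soukup \cite{MES} proved polynomial mixing of the switching model for \emph{half-regular} sequences, in which these vertices have a common degree $d$. Carstens and Kleer \cite{CK} showed that such results carry over to the Curveball algorithm. For $d$-regular bipartite graphs with $3\le d\le n^{c}$, where $c$ is a small constant, Tikhomirov and Youssef \cite{TY} found that the switching model has relaxation time of order $nd$. By \cite{CK}, this gives a bound of $O(nd)$ trades. Recently Fu, Qin and Wang \cite{FQW} proved that the relaxation time is at most $\binom n2$ trades for every bipartite degree sequence.

We answer the question for half-regular sequences with arbitrary degrees on the other side. Here the expected score is exactly exponential, and its rate depends on $n$ alone. The chain depends on one further number. Picture the trading vertices as players who hold $d$ cards each, and let $\sbar$ be the average number of cards that one player holds and another lacks. Suppose that $n\ge 3$. Discard the cards held by everybody or by nobody, and suppose that each player still holds at least two kinds of card and lacks at least two. We prove that the relaxation times $t_C$ of the Curveball algorithm and $t_G$ of the Global Curveball algorithm satisfy
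\[
\max\Big\{1,\frac c{\sbar}\Big\}\le\frac{t_C}{n-1}\le1+\frac C{\sbar},
\qquad
c\Big(1+\frac1{\sbar}\Big)\le t_G\le C\Big(1+\frac1{\sbar}\Big),
\]
and that $t_G\to2$ as $n,\sbar\to\infty$. From here on, $c$ and $C$ are positive absolute constants that may change from line to line.

The score is therefore reliable up to a constant factor precisely when $\sbar$ is bounded away from zero. Its plateau has height about $\sbar/d$, so a slow chain is revealed by the height of the plateau and not by the time taken to reach it. For these sequences our upper bound improves that of \cite{FQW} by a factor of order $n\min\{1,\sbar\}$. We also find the order of the spectral gap of the switching model for all of them, which extends the Poincar\'e inequality of \cite{TY}.

Like \cite{FQW}, we use Caputo's reduction to three players \cite{Caputo}. In its usual form it cannot improve on $\binom n2$, because one slow three-player configuration occurs even with equal degrees. We show that there is only one such configuration. We then use the terms that the reduction normally discards, which describe trades among the other players, to show that slow triples cannot persist.

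Section~\ref{sec:def} defines the algorithms and computes the expected score. Section~\ref{sec:rel} determines the relaxation times, and Section~\ref{sec:concl} discusses what remains open. The three-player analysis is in the Appendix.

\section{The Curveball algorithms and the perturbation score}\label{sec:def}

A \emph{realisation} of a half-regular degree sequence is a list of adjacency sets $A_1,\dots,A_n\subseteq\{1,\dots,n'\}$, each of size $d$, such that index $u$ lies in exactly $b_u$ of them. The set $\Omega$ of realisations carries the uniform distribution, and inner products refer to it. We write $\succeq$ for the positive semidefinite order and identify a function with multiplication by that function.

For a pair $e=\{i,j\}$ let $s_e=|A_i\setminus A_j|=|A_j\setminus A_i|$. The average of $s_e$ over all pairs is the same in every realisation, namely
\[
\sbar=\frac1{n(n-1)}\sum_u b_u(n-b_u).
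\]
Indices with $b_u\in\{0,n\}$ never move and can be deleted. We call a half-regular sequence \emph{proper} if $n\ge3$, $0<b_u<n$ for all $u$, and $2\le d\le n'-2$.\footnote{For $d=1$ and $d=n'-1$ a trade exchanges two whole sets with probability $1/2$. The chain is then a projection of the random transposition shuffle \cite{DS}, and $t_C=n-1$ regardless of $\sbar$. These are the two degenerate families.}

\subsection{Trades, global trades and switches}

A \emph{trade} on $e=\{i,j\}$ keeps $A_i\cap A_j$ in both sets. It gives a uniformly random half of the symmetric difference $A_i\triangle A_j$ to $A_i$, and the other half to $A_j$.\footnote{Trades of size zero are allowed, as in the definitions of \cite{CBS}. The experiments in that paper use a variant that suppresses them.} The possible outcomes form an \emph{$e$-class}. The transition matrix $E_e$ of the trade averages over $e$-classes, so $E_e$ and $h_e=I-E_e$ are orthogonal projections. Projections for disjoint pairs commute. Put
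\[
H=\sum_e h_e .
\]
A \emph{switch} exchanges one element of $A_i\setminus A_j$ with one of $A_j\setminus A_i$. Switches connect $\Omega$ \cite{Ryser}, so the kernel of $H$ consists of the constants. Let $\gamma$ be the smallest positive eigenvalue of $H$.

The \emph{Curveball algorithm} trades on a uniformly random pair, and has transition matrix $I-H/\binom n2$. The \emph{Global Curveball algorithm} has transition matrix $G=\E_M\prod_{e\in M}E_e$, where $M$ is a uniformly random set of $\lfloor n/2\rfloor$ disjoint pairs. Let $n_*=n-1$ for even $n$ and $n_*=n$ for odd $n$. Then $M$ contains a given pair with probability $1/n_*$, and two given disjoint pairs with probability $1/(n_*(n_*-2))$.

Both transition matrices are positive semidefinite. Their \emph{relaxation times} $t_C$ and $t_G$ are the reciprocals of their spectral gaps. In particular $t_C=\binom n2/\gamma$.

\subsection{The perturbation score}

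A \emph{count} is a function $Y(A)=\sum_{u\in J}y_u(A)$, where $J$ is a set of indices and each $y_u(A)$ is the indicator of either $u\in A$ or $u\notin A$. It is \emph{one-sided} if all $y_u$ are of the same kind. We write $Y_k=Y(A_k)$. The \emph{total} $L=\sum_kY_k$ is constant on $\Omega$.

\begin{lemma}\label{lem:count}
Consider any half-regular sequence and a count $Y$ with total $L$. Let $\theta=1$ if $Y$ is one-sided and $\theta=2$ otherwise.
\begin{enumerate}
\item[(a)] After a trade on $\{k,l\}$, the new value of $Y_k$ has mean $(Y_k+Y_l)/2$ and variance at most $\theta(Y_k+Y_l)/4$.
\item[(b)] $HY_k=\frac n2(Y_k-L/n)$ and $2H\sum_kY_k^2\ge n\sum_kY_k^2-L^2-\theta nL$.
\item[(c)] Let $Y=y_u+y_v$ be one-sided, let $L_u,L_v$ be the totals of $y_u,y_v$, and let $X=\#\{k:Y_k=2\}$. Then $2HX\ge nX-L_uL_v$. In particular $\E X\le L_uL_v/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each index of $J\cap(A_k\triangle A_l)$ contributes one to $Y_k+Y_l$. The events that these indices go to $A_k$ have probability $1/2$ and are negatively correlated. This gives (a) for one-sided counts, and every count is a sum of two one-sided counts.

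The trade preserves $Y_k+Y_l$. Hence it lowers $Y_k^2+Y_l^2$ on average by $(Y_k-Y_l)^2/2$ minus twice the variance in (a). Summing over pairs gives (b).

For (c), the value $X$ can only change if both $u$ and $v$ lie in $A_k\triangle A_l$. They are then sent to different sets with probability at least $1/2$. Therefore
\[
2HX\ge X(n-L_u-L_v+X)-(L_u-X)(L_v-X)=nX-L_uL_v .
\]
Finally, $\E HX=0$.
\end{proof}

\begin{cor}\label{cor:score}
For a proper sequence and any initial realisation, the expected perturbation score after $N$ steps is
\[
\frac{(n-1)\sbar}{nd}\,(1-\lambda^N),
\]
where $\lambda=1-1/(n-1)$ for the Curveball algorithm and $\lambda=1-n/(2n_*)$ for the Global Curveball algorithm.
\end{cor}
\begin{proof}
By Lemma~\ref{lem:count}, $\mathbf 1[u\in A_k]-b_u/n$ is an eigenfunction with eigenvalue $\lambda$. An initial edge at $u$ is thus absent after $N$ steps with probability $(1-b_u/n)(1-\lambda^N)$. Now average over the $nd$ initial edges.
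\end{proof}

The relaxation time $1/(1-\lambda)$ of the score is therefore $n-1$ trades, or $2n_*/n$ global trades.\footnote{For large $n$, the score decays $2\ln2\approx1.386$ times faster per pair traded under global trades. The median ratio measured on the benchmark matrices of \cite{SC} is $1.38$.} The chain itself can be far slower.

\begin{exmp}\label{ex}
Let $d=2$ and $(b_1,\dots,b_4)=(n-1,n-1,1,1)$, so that $\sbar=4/n$. Besides copies of $\{1,2\}$, a realisation contains either $\{1,4\}$ and $\{2,3\}$, or $\{1,3\}$ and $\{2,4\}$, or $\{3,4\}$. Let $f$ equal $1$, $-1$ and $0$ in these three cases. Then $Hf=f$, so $t_C\ge\binom n2$. Started where $f=1$, the chain has total variation distance at least $\frac12(1-1/\binom n2)^N$ from uniform after $N$ trades. For $n\ll N\ll n^2$ it is far from uniform, although the expected score has reached its plateau.
\end{exmp}

\section{Relaxation times}\label{sec:rel}

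An inequality $H^2\succeq\lambda H$ implies $\gamma\ge\lambda$. Following \cite{Caputo,FQW}, we expand
\begin{equation}\label{eq:square}
H^2=H+\Hadj+\Hdis,\qquad
\Hadj=\sum_{|\tau|=3}(H_\tau^2-H_\tau),\qquad
\Hdis=\sum_eh_eH_{-e}.
\end{equation}
Here $H_\tau$ is the sum of the projections $h$ over the pairs in the triple $\tau$, and $H_{-e}$ is their sum over the pairs disjoint from $e$.

\subsection{Reduction to three sets}

The six halves of a four-element set form three complementary pairs, which we call \emph{splittings}. For a splitting $\sigma$, let $\psi_\sigma$ be the function on halves that equals $0$ on $\sigma$, and $1$ and $-1$ on the other two splittings. Let $\Psi_\sigma$ be the orthogonal projection onto $\psi_\sigma$.

\begin{lemma}\label{lem:three}
There is an absolute constant $a>0$ such that the following holds with $w(z)=z/(z+a)$. Consider a half-regular sequence with $n=3$ that has $p$ indices of degree one and $q$ of degree two.
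\begin{enumerate}
\item[(a)] If $(p,q)\ne(2,2)$, every positive eigenvalue of $H$ is at least $1+\frac12w(p+q)$.
\item[(b)] If $(p,q)=(2,2)$, each pair $e$ has exactly one class with $s_e=2$. Let $\Psi_e$ act as $\Psi_\sigma$ on this class, where $\sigma$ is the splitting induced by the third set, and as zero elsewhere. Then $H^2-H\succeq\frac12\sum_e(h_e-\Psi_e)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Fix $e=\{i,j\}$. The realisations with given $B=A_i\cap A_j$ and $D=A_i\triangle A_j$ form a \emph{block}. A block is the product of the set of halves of $D$ and the set $\Omega'$ of realisations of a half-regular sequence with $n-2$ sets. On it, $h_e$ acts on the first factor, and $H_{-e}$ acts on the second as the corresponding operator $H'$ of $\Omega'$. Blocks with $D=\emptyset$ have $h_e=0$ and can be ignored.

For $k\notin e$ consider the count $Y_k=|(A_k\triangle B)\setminus D|$. The triple $e\cup\{k\}$ has $p+q=|D|+Y_k$. Put
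\[
V_{e,k}=\begin{cases}
\frac12(h_e-\Psi_\sigma)&\text{if $|D|=4$, $Y_k=0$ and $A_k$ splits $D$ as $\sigma$,}\\
\frac12w(|D|+Y_k)\,h_e&\text{if $|D|\ne4$ or $Y_k>0$.}
\end{cases}
\]
These cases are exhaustive, since $Y_k=0$ forces $A_k$ to contain half of $D$. We apply Lemma~\ref{lem:three} to each triple, with all other sets fixed, and obtain
\begin{equation}\label{eq:adj}
\Hadj\succeq\sum_e\sum_{k\notin e}V_{e,k}\succeq0 .
\end{equation}
Each index in $D$ contributes at most one to $\sbar$. The other indices together contribute at most $\frac1n\sum_kY_k$. Hence in every block
\begin{equation}\label{eq:mean}
|D|+\frac1{n-2}\sum_{k\notin e}Y_k\ge\sbar .
\end{equation}

The sum in \eqref{eq:mean} may be concentrated on a few $k$, in which case $\sum_kV_{e,k}$ can be small. The next lemma shows that $H'$ compensates for this.

\begin{lemma}\label{lem:pot}
The following hold for every half-regular sequence with $n\ge1$ sets.
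\begin{enumerate}
\item[(a)] For a one-sided count $Y$ with total $L$,
\[H+\#\{k:Y_k>0\}\succeq\tfrac12\min\{n,L\}.\]
\item[(b)] For $u\ne v$ and $L=\min\{b_u+b_v,\,2n-b_u-b_v\}$,
\[H+\#\{k:|A_k\cap\{u,v\}|=1\}\succeq L/8.\]
\end{enumerate}
Now let $Z_k=Y_k+z_0$ for a count $Y$ and a constant $z_0\ge0$. Suppose that the average $\bar Z$ of the $Z_k$ is positive, and let $W=\sum_kw(Z_k)$.
\begin{enumerate}
\item[(c)] $2H+W\succeq n\,(1-(a+2)/\bar Z)$.
\item[(d)] For every $\varepsilon>0$, $H+W\succeq(n-1)(1-\varepsilon)$ once $\bar Z$ exceeds a bound that depends only on $\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the standard Lyapunov function argument (compare \cite{BBCG}). For functions $f$ and $\varphi>0$ on $\Omega$,
\[
\ip f{Hf}-\E\Big[f^2\frac{H\varphi}\varphi\Big]
=\frac1{2|\Omega|}\sum_{A\ne A'}|H_{AA'}|\,\varphi(A)\varphi(A')\Big(\frac{f(A)}{\varphi(A)}-\frac{f(A')}{\varphi(A')}\Big)^2\ge0 .
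\]
So for any function $F$, the pointwise inequality $(H+F)\varphi\ge\lambda\varphi$ implies $H+F\succeq\lambda$. In (a) and (b) we may assume $L\ge1$, and we write $F$ for the function added to $H$.

(a) Take $\varphi=\sum_kY_k^2\ge L$. By Cauchy--Schwarz, $F\varphi\ge L^2$. Lemma~\ref{lem:count}(b) now gives
\[
2(H+F)\varphi\ge n(\varphi-L)+L^2\ge\min\{n,L\}\varphi .
\]

(b) One of the two one-sided counts on $\{u,v\}$ has total $L\le n$. With $X$ as in Lemma~\ref{lem:count}(c), we have $F=L-2X$ and $0\le X\le L/2$. Take $\varphi=X+L/2\le L$. Then
\[
(H+F)\varphi\ge\frac{LX}2-\frac{L^2}8+\frac{L^2}2-2X^2\ge\frac{L^2}8\ge\frac L8\varphi .
\]
The middle inequality holds at $X=0$ and at $X=L/2$, and between them by concavity.

(c) Let $\Sigma=\sum_kZ_k$ and take $\varphi=\sum_kZ_k(Z_k+a)\ge\bar Z\Sigma$. By Cauchy--Schwarz, $W\varphi\ge\Sigma^2$. By Lemma~\ref{lem:count}(b), $2H\varphi\ge n\sum_kZ_k^2-\Sigma^2-2n\Sigma$. Hence $(2H+W)\varphi\ge n(\varphi-(a+2)\Sigma)$, which suffices.

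(d) Take $\varphi=\sum_kZ_k^r$ for an integer $r\ge2$. Fix a pair with $Z_k\le Z_l$, and put $\mu=(Z_k+Z_l)/2$ and $\zeta=Z_k^{r-1}+Z_l^{r-1}$. After a trade on this pair, both values lie in $[0,2\mu]$, with mean $\mu$ and variance at most $\mu$. By Taylor's theorem, the new $Z_k^r+Z_l^r$ has mean at most $2\mu^r+r^22^r\zeta$. Moreover,
\[
2\mu^r\le w(Z_k)Z_l^r+w(Z_l)Z_k^r+2(3/4)^r(Z_k^r+Z_l^r)+2a\zeta .
\]
If $Z_k\le Z_l/2$, this holds because $\mu\le3Z_l/4$. Otherwise it follows from $2\mu^r\le Z_k^r+Z_l^r$, together with $1-w(Z_k)\le2a/Z_l$ and $1-w(Z_l)\le a/Z_k$. We sum over all pairs and use $\sum_kZ_k^{r-1}\le\varphi/\bar Z$ to get
\[
(H+W)\varphi\ge(n-1)\Big(1-2(3/4)^r-\frac{r^22^r+2a}{\bar Z}\Big)\varphi .
\]
It remains to choose $r$ with $2(3/4)^r\le\varepsilon/2$.
\end{proof}

\subsection{The Curveball algorithm}

We first bound $\gamma$ from below. Part (c) of the next lemma is needed for global trades.

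\begin{lemma}\label{lem:lower}
For every proper sequence the following hold.
\begin{enumerate}
\item[(a)] If $\sbar>4$, then $\gamma\ge\frac n2\big(1-\frac{a+2}{\sbar-4}\big)$.
\item[(b)] $\gamma\ge cn\min\{1,\sbar\}$.
\item[(c)] For every $\varepsilon\in(0,1)$, $\Hdis\preceq2H^2-(1-\varepsilon)(n-1)H$ once $\sbar$ exceeds a bound that depends only on $\varepsilon$.
\end{enumerate}
\end{lemma}
\begin{proof}
We work in one block of one pair $e$, and write $\nu=n-2\ge n/3$.

Let $Z_k=Y_k+\max\{|D|-4,0\}$. In both cases of the definition, $V_{e,k}\succeq\frac12w(Z_k)h_e$. By \eqref{eq:mean}, $\bar Z\ge\sbar-4$. We apply Lemma~\ref{lem:pot}(c) and (d) on $\Omega'$ and sum over blocks and pairs. By \eqref{eq:adj}, under the respective assumptions on $\sbar$,
\[
\Hadj+\Hdis\succeq\frac{n-2}2\Big(1-\frac{a+2}{\sbar-4}\Big)H,
\qquad
2\Hadj+\Hdis\succeq(n-3)(1-\varepsilon)H .
\]
Together with \eqref{eq:square}, these give (a) and (c).

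For (b), put $\Lambda=n\min\{1,\sbar\}$. By \eqref{eq:square} and \eqref{eq:adj} it suffices to show that
\begin{equation}\label{eq:goal}
h_e+h_eH_{-e}+\sum_kV_{e,k}\succeq c\Lambda h_e
\end{equation}
on each block. If $|D|\ne4$, then every $V_{e,k}\succeq\frac12w(2)h_e$ and \eqref{eq:goal} holds.

Let $|D|=4$. Let $n_0$ be the number of $k$ with $Y_k>0$, and let $n_\sigma$ be the number of $k$ with $Y_k=0$ that split $D$ as $\sigma$. Put $F_\sigma=\nu-n_\sigma$ and $F=\min_\sigma F_\sigma$. The lines spanned by two different $\psi_\sigma$ meet at $60$ degrees, so
\[
(h_e-\Psi_\sigma)+(h_e-\Psi_{\sigma'})\succeq\tfrac12h_e\qquad(\sigma\ne\sigma').
\]
Apply this to the two splittings with the largest $n_\sigma$. Since $F$ is at most $n_0$ plus twice the second largest $n_\sigma$, we get $\sum_kV_{e,k}\succeq cFh_e$. Thus \eqref{eq:goal} follows once we prove $I+H'+F\succeq c\Lambda$ on $\Omega'$.

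\emph{One splitting.} We first prove this with $F_\sigma$ in place of $F$. Say $\sigma=\{\{1,2\},\{3,4\}\}$. Write $b'_u$ for the degrees in $\Omega'$, and put
\[
L=\sum_kY_k,\qquad L'=\min\{b'_1+b'_2,\,2\nu-b'_1-b'_2\}.
\]
One of the two one-sided parts of $Y$ has total at least $L/2$. A set is counted by $F_\sigma$ if it has $Y_k>0$, and also if it contains exactly one of $1$ and $2$. Lemma~\ref{lem:pot}(a) and (b) therefore give
\[
H'+F_\sigma\succeq\max\big\{\tfrac12\min\{\nu,L/2\},\ L'/8\big\}.
\]
Since $|A_k\cap D|$ differs from $2$ by at most $Y_k$, the sum $b'_1+\dots+b'_4$ differs from $2\nu$ by at most $L$. Hence $\min\{b'_3+b'_4,2\nu-b'_3-b'_4\}\le L+L'$. It follows that
\[
n\sbar\le\sum_u\min\{b_u,n-b_u\}\le4+2L+2L',
\]
and so
\begin{equation}\label{eq:sigma}
I+H'+F_\sigma\succeq c\Lambda .
\end{equation}

\emph{All three splittings.} We combine the inequalities \eqref{eq:sigma} by the partition of unity $\xi_0=n_0/\nu$, $\xi_\sigma=n_\sigma/\nu$. We have $F_\sigma\xi_\sigma^2\le F$, because either $F_\sigma=F$ or $n_\sigma\le F$. A trade changes $\xi_\sigma$ by at most $2/\nu$, and there are at most $\nu^2/2$ pairs. So for every function $g$ on $\Omega'$,
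\[
\ip{\xi_\sigma g}{H'(\xi_\sigma g)}\le2\ip g{H'g}+2\|g\|^2 .
\]
Applying \eqref{eq:sigma} to $\xi_\sigma g$ gives $c\Lambda\|\xi_\sigma g\|^2\le3\ip g{(I+H'+F)g}$. Also $\xi_0^2\le F/\nu$, so $\Lambda\|\xi_0g\|^2\le3\ip g{Fg}$. As $g=\xi_0g+\sum_\sigma\xi_\sigma g$, the proof is complete.
\end{proof}

For the opposite bound we generalise Example~\ref{ex}, treating switches at the same time. Let $\mathcal S$ be the Laplacian of the graph on $\Omega$ whose edges are the switches, and let $\gamma_{\mathcal S}$ be its smallest positive eigenvalue.

\begin{lemma}\label{lem:upper}
For every proper sequence, $\gamma\le\min\{n/2,\,128n\sbar\}$ and $\gamma_{\mathcal S}\le1024n\sbar$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:count}(b) gives $\gamma\le n/2$. Let $A_*=\{u:b_u>n/2\}$. Call the elements of $A_*\setminus A_k$ the \emph{holes} of $A_k$, and those of $A_k\setminus A_*$ its \emph{extras}. Index $u$ is a hole or an extra of exactly $L_u=\min\{b_u,n-b_u\}\ge1$ sets, and $\sum_uL_u\le2n\sbar$.

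\emph{The case $\sbar>1/16$.} Only $\gamma_{\mathcal S}$ needs an argument. The functions $f_u=\mathbf 1[u\in A_1]$ satisfy
\[
\sum_u\Var f_u=\frac{n-1}n\,\sbar,\qquad\sum_u\ip{f_u}{\mathcal Sf_u}=(n-1)\,\E s_{\{1,2\}}^2 .
\]
Now $s_{\{1,2\}}$ is at most the number of extras of $A_1$ plus the number of holes of $A_2$. Each of these has mean at most $2\sbar$, and by Lemma~\ref{lem:count}(c) its variance is at most its mean. Thus $\E s_{\{1,2\}}^2\le8\sbar(1+2\sbar)$, and $\gamma_{\mathcal S}\le8n(1+2\sbar)\le144n\sbar$.

\emph{The case $\sbar\le1/16$.} Since $\sum_uL_u<n$, some $A_k$ equals $A_*$, and so $|A_*|=d$. Every $A_k$ then has the same number $Y_k$ of holes as of extras, and $L=\sum_kY_k\le n\sbar$. Because $2\le d\le n'-2$, we can choose $u\in A_*$ and $v\notin A_*$ with $L_u,L_v\le L/2$. Let $f$ be the number of sets that have both the hole $u$ and the extra $v$.

A trade changes $f$ by at most one. It can only increase $f$ if one of its sets, $A_k$, has the hole $u$ and the other, $A_l$, has the extra $v$. By reversibility, $\ip f{Hf}\le L_uL_v$. For such a pair, at most $2(Y_k+Y_l)$ switches increase $f$. By Lemma~\ref{lem:count}(c), the sum of $Y_k$ over the sets with hole $u$ has mean at most $L_u(1+L/n)\le2L_u$, and similarly for $v$. Hence $\ip f{\mathcal Sf}\le8L_uL_v$.

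Call $A_k$ \emph{simple} if $Y_k=1$. Let $\ell$ be the number of simple sets, of which $\ell_u$ have the hole $u$ and $\ell_v$ have the extra $v$. By Lemma~\ref{lem:count}(c), any index $x$ is on average a hole or an extra of at most $L_xL/n\le L_x/16$ sets that are not simple. By Markov's inequality, each of the four bounds
\[
\ell_u\ge L_u/2,\qquad\ell_v\ge L_v/2,\qquad\ell-\ell_u\ge L/4,\qquad\ell-\ell_v\ge L/4
\]
fails with probability at most $1/8$.

Condition on all sets that are not simple, and on the holes of the simple sets. The extras of the simple sets are then arranged uniformly at random. So $f$ is a constant plus a hypergeometric variable with variance
\[
\frac{\ell_u\ell_v(\ell-\ell_u)(\ell-\ell_v)}{\ell^2(\ell-1)}\ge\frac{L_uL_v}{64L}
\]
whenever the four bounds hold. Hence $\Var f\ge L_uL_v/(128L)$, which gives $\gamma\le128L$ and $\gamma_{\mathcal S}\le1024L$.
\end{proof}

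\begin{thm}\label{thm:C}
For every proper half-regular sequence, the relaxation time of the Curveball algorithm satisfies
\[
\max\Big\{1,\frac1{256\,\sbar}\Big\}\le\frac{t_C}{n-1}\le1+\frac C{\sbar}.
\]
\end{thm}
\begin{proof}
We have $t_C/(n-1)=n/(2\gamma)$, so the lower bound is Lemma~\ref{lem:upper}. The upper bound follows from Lemma~\ref{lem:lower}(a) if $\sbar\ge2a+12$, and from Lemma~\ref{lem:lower}(b) otherwise.
\end{proof}

\subsection{The Global Curveball algorithm}

\begin{thm}\label{thm:G}
For every proper half-regular sequence, the relaxation time of the Global Curveball algorithm satisfies
\[
c(1+1/\sbar)\le t_G\le C(1+1/\sbar).
\]
Moreover $t_G\to2$ as $\min\{n,\sbar\}\to\infty$, uniformly over these sequences.
\end{thm}
\begin{proof}
Let $E_M=\prod_{e\in M}E_e$ and $H_M=\sum_{e\in M}h_e$. These are built from commuting projections, so $I-E_M\preceq H_M$ and $E_MH_M=0$. Furthermore
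\[
\E_MH_M=\frac H{n_*},\qquad\E_MH_M^2=\frac H{n_*}+\frac{\Hdis}{n_*(n_*-2)} .
\]
The first identity gives $t_G\ge n_*/\gamma$ (compare \cite[Section 4]{CK}).

Let $f$ be a unit eigenfunction of $G$ with mean zero and eigenvalue $1-1/t_G$. Let $g$ be the solution of $Hg=f$ with mean zero. Then
\[
\frac1{n_*}=\E_M\ip f{H_Mg}=\E_M\ip{(I-E_M)f}{H_Mg}\le t_G^{-1/2}\big(\E_M\|H_Mg\|^2\big)^{1/2}.
\]
Squaring and rearranging yields
\begin{equation}\label{eq:G}
t_G\le n_*\ip g{Hg}+\frac{n_*}{n_*-2}\ip g{\Hdis g}.
\end{equation}
Here $\ip g{Hg}\le1/\gamma$ and $\ip g{H^2g}=1$. By \eqref{eq:square} and \eqref{eq:adj}, $\Hdis\preceq H^2$. Hence $n_*/\gamma\le t_G\le n_*/\gamma+3$, and the first claim follows from Theorem~\ref{thm:C}.

Now fix $\varepsilon\in(0,1)$ and let $\sbar$ be large. We insert Lemma~\ref{lem:lower}(c) into \eqref{eq:G} and use $n-1\ge n_*-2$. This gives
\[
\frac{n_*}\gamma\le t_G\le\frac{2n_*}{n_*-2}+\varepsilon\,\frac{n_*}\gamma .
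\]
By Theorem~\ref{thm:C}, $n_*/\gamma\to2$. Since $\varepsilon$ was arbitrary, $t_G\to2$.
\end{proof}

In a proper sequence every index contributes at least $1/n$ to $\sbar$, so $\sbar\ge n'/n$. This gives a criterion that uses only the sizes of the two sides.

\begin{cor}
For proper half-regular sequences with $n'\ge n$, we have $t_C=\Theta(n)$ and $t_G=\Theta(1)$. \qed
\end{cor}

\subsection{The switching model}

A switching model that performs each available switch with the same fixed probability $\rho$ has transition matrix $I-\rho\mathcal S$. Its spectral gap is $\rho\gamma_{\mathcal S}$.

\begin{thm}\label{thm:S}
For every proper half-regular sequence, $cn\sbar\le\gamma_{\mathcal S}\le1024n\sbar$.
\end{thm}
\begin{proof}
The upper bound is in Lemma~\ref{lem:upper}. As observed in \cite{CK}, the switches within an $e$-class form the Johnson graph $J(2s_e,s_e)$. The smallest positive eigenvalue of its Laplacian is $2s_e$. Thus $\mathcal S\succeq2\sum_es_eh_e\succeq2H$.

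Fix a triple $\tau$ and all sets outside it, and let $z=p+q$ as in Lemma~\ref{lem:three}. We claim that
\begin{equation}\label{eq:weighted}
\sum_{e\subset\tau}s_eh_e\succeq czH_\tau .
\end{equation}
This is clear for $z\le4$, so let $z>4$. The three numbers $s_e$ have sum $z$, and each is at most $z/2$. In any realisation, at most one of them is therefore below $z/4$. Since $s_e$ commutes with $h_e$,
\[
\sum_{e\subset\tau}s_eh_e\succeq\frac z4\Big(H_\tau-\sum_{e\subset\tau}\mathbf 1[s_e<z/4]\Big)\succeq\frac z4(H_\tau-I).
\]
On functions with mean zero, $H_\tau-I\succeq cH_\tau$ by Lemma~\ref{lem:three}(a). Both sides of \eqref{eq:weighted} annihilate the constants, so the claim follows.

Summing \eqref{eq:weighted} over all triples and using \eqref{eq:mean} gives $\sum_es_eh_e\succeq c\sbar H$. Hence $\gamma_{\mathcal S}\ge c\max\{1,\sbar\}\gamma$, which is at least $cn\sbar$ by Lemma~\ref{lem:lower}(b).
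\end{proof}

For $d$-regular graphs with $n'=n$ we have $\sbar=d(n-d)/(n-1)$. The chain that picks two random edges has $\rho=1/\binom{nd}2$. Its inverse spectral gap is therefore of order $nd$ for all $2\le d\le n/2$, which includes the range treated in \cite{TY}.

\section{Conclusion}\label{sec:concl}

For proper half-regular sequences, $n$ and $\sbar$ determine the relaxation times of both Curveball algorithms up to constant factors. When both are large, the perturbation score relaxes at asymptotically the slowest rate of the chain, which supports its use in \cite{CBS}. When $\sbar$ is small, it underestimates the relaxation time by a factor of order $1/\sbar$. The proof of Lemma~\ref{lem:upper} shows that a slow statistic is then the co-occurrence count of two indices, which is the kind of quantity that null models are used to test. Since $\sbar$ depends only on the degrees, it can be checked before the chain is run.

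We have not determined the total variation mixing time. The standard bounds \cite{LP} place it between the relaxation time and the relaxation time multiplied by $\log|\Omega|$, up to constants. It also remains open what replaces $\sbar$ when both sides are irregular, and for the Directed and Undirected Curveball algorithms of \cite{CBS}.

\appendix
\section*{Appendix}

Here we prove Lemma~\ref{lem:three}. The encoding and the decomposition into harmonic sectors follow \cite{FQW}, where the positive eigenvalues are shown to be at least $1$ for arbitrary degrees. The passage to the operator $K$ below is the method of Carlen, Carvalho and Loss \cite{CCL}.

\subsection*{From three sets to one}

Let $P$ and $Q$ be the sets of indices of degree one and two, and put $z=p+q$. Complementing all sets exchanges $P$ and $Q$, so we may assume $p\ge q$. Encode $A_i$ by $S_i=A_i\cap P$ and $T_i=Q\setminus A_i$. The $S_i$ partition $P$, the $T_i$ partition $Q$, and $|S_i|-|T_i|=\delta$, where $p=q+3\delta$.

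Define $Kg(A_1)=\E[g(A_2)\mid A_1]$. This operator is self-adjoint, because the three sets are exchangeable. Let $\Phi(g_1,g_2,g_3)=\sum_ig_i(A_i)$. Then $H=3I-\Phi\Phi^*$, while $\Phi^*\Phi$ is the $3\times3$ block matrix with $I$ on the diagonal and $K$ elsewhere.

Each eigenvalue $\kappa$ of $K$ gives the eigenvalues $1+2\kappa$, $1-\kappa$, $1-\kappa$ of $\Phi^*\Phi$. These are non-negative, so $\kappa\ge-1/2$ and $1-\kappa\le3/2$. Hence the eigenvalues of $H$ below $3/2$ are, with multiplicity, the numbers $2-2\kappa$ with $\kappa>1/4$.

From now on, $\kappa>1/4$ is an eigenvalue of $K$ whose eigenfunction has mean zero. We show that
\begin{equation}\label{eq:kappa}
\kappa<\tfrac12\ \text{ unless }(p,q)=(2,2),\qquad\text{and}\qquad\kappa\le\tfrac14+\frac{C_0}z
\end{equation}
for an absolute constant $C_0$. This implies part (a). Indeed, the second bound suffices when $z\ge8C_0$ and $a\ge8C_0$. The first bound covers the finitely many remaining $(p,q)$ once $a$ is large enough.

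\subsection*{Sectors}

Suppose that $A_1$ is encoded by $(S,T)$. We call $x=|T|$ its \emph{level}, and put $y=q-x$ and $s=y+\delta$. The \emph{pool} $(P\setminus S)\cup(Q\setminus T)$ has $2s$ elements. Given $A_1$, the set $A_2$ receives a uniformly random half of the pool. Let $x'$ be the level of $A_2$.

The functions on the subsets of $P$ of a given size are spanned by the products
\[
\chi(S)=\prod_{i=1}^\alpha\big(\mathbf 1[u_i\in S]-\mathbf 1[u'_i\in S]\big),\qquad\alpha\ge0,
\]
where the $2\alpha$ indices are distinct \cite{Filmus}. Let $\chi'(T)$ be such a product on $Q$, with $\beta$ factors. For fixed $\chi$ and $\chi'$, the functions $\chi(S)\chi'(T)g(x)$ form a \emph{sector}. Here $g$ is supported on the levels where $\chi\chi'$ is not identically zero, that is, where $\alpha\le x+\delta\le p-\alpha$ and $\beta\le x\le q-\beta$. The sectors span all functions of $A_1$.

Consider the $\alpha+\beta$ pairs of indices in $\chi$ and $\chi'$. If one of them has both or neither of its elements in the pool, then $\chi\chi'$ and $K(\chi\chi'g)$ both vanish at $(S,T)$. Otherwise the pool contains $\alpha$ marked elements of $P$ and $\beta$ marked elements of $Q$. Let $\mathcal E$ be the event that $A_2$ receives all of the former and none of the latter. Then
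\[
K(\chi\chi'g)=(-1)^{\alpha+\beta}\chi\chi'\cdot\E[g(x')\mathbf 1_{\mathcal E}\mid x].
\]
So every sector is invariant, and $\kappa$ has an eigenfunction with mean zero in one of them. Counting halves shows that the law of $x'$ given $\mathcal E$ is
\[
\mu_y(x')\ \propto\ \frac1{(x'+\delta-\alpha)!\,(x'-\beta)!\,(y-x')!\,(y-x'+\delta)!}.
\]
With $r(j)=j(j+\delta)$, we thus have
\begin{equation}\label{eq:ratio}
\mu_y(x')/\mu_{y+1}(x')\ \propto\ r(y+1-x').
\end{equation}

If $\alpha\ge2$ or $\beta\ge2$, then $\Pr(\mathcal E)\le\frac{s-1}{2(2s-1)}<\frac14$, so $\kappa$ cannot occur in that sector. In the remaining cases we show that $\kappa$ is an eigenvalue of a non-negative matrix $R$, indexed by levels $x\le q-1$, such that
\begin{equation}\label{eq:rows}
\sum_jR(x,j)\le\frac14+\frac1{4(2s-1)}\le\frac12,\qquad s=q-x+\delta .
\end{equation}

\emph{The case $\alpha=\beta=1$.} Take $R(x,j)=\Pr(\mathcal E,\,x'=j\mid x)$. Since $\Pr(\mathcal E)=s/(2(2s-1))$, the bound \eqref{eq:rows} holds. A row sum equals $1/2$ only if $\delta=0$ and $x=q-1$, and this row is supported on $j=1$. If $\kappa=1/2$, then $|g|$ can attain its maximum only at $q-1$, and must also attain it at $1$. Hence $\kappa<1/2$ unless $(p,q)=(2,2)$.

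\emph{The case $\alpha+\beta=1$.} Here $\Pr(\mathcal E)=1/2$, so $\kappa g(x)=-\frac12\sum_j\mu_y(j)g(j)$. Each $\mu_y$ is supported on the levels of the sector. A constant $g$ would give the eigenvalue $-1/2$, so $g$ is not constant. Its differences $g(x+1)-g(x)$ therefore form an eigenvector, with eigenvalue $\kappa$, of
\[
R(x,j)=\tfrac12\big(\mu_y(x'>j)-\mu_{y-1}(x'>j)\big).
\]
By \eqref{eq:ratio}, $\mu_y$ increases stochastically with $y$, so $R\ge0$.

The mean of $\mu_y$ is $ys/(2s-1)$ if $\alpha=1$, and $1+(y-1)(s-1)/(2s-1)$ if $\beta=1$. The row sums of $R$ are accordingly
\[
\frac14+\frac{2\delta-1}{4(2s-3)(2s-1)}\qquad\text{and}\qquad\frac14-\frac{2\delta+1}{4(2s-3)(2s-1)} .
\]
In every row, $s\ge\max\{2,\delta+1\}$. This gives \eqref{eq:rows} and $\kappa\le1/3$. For $\delta=0$ the row sums are below $1/4$, so $\kappa$ cannot occur.

\emph{The case $\alpha=\beta=0$.} The law $\mu_y$ has mean $y/2$ and variance $(s^2-\delta^2)/(4(2s-1))$. Affine functions of $x$ are thus invariant, with eigenvalues $1$ and $-1/2$, so $g$ is not affine. Put $m_y=\mu_{y+1}-2\mu_y+\mu_{y-1}$. The second differences of $g$ form an eigenvector, with eigenvalue $\kappa$, of
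\[
R(x,j)=\sum_{x'}m_y(x')\max\{x'-j,0\},\qquad1\le x,j\le q-1 .
\]

We show $R\ge0$ by the sign-change argument of Karlin and Novikoff \cite{KN}. We have $m_y(y+1)>0$. For $i=y+1-x'\ge1$, equation \eqref{eq:ratio} shows that $m_y(x')$ has the sign of
\[
1/r(i)-c_1+c_2\,r(i-1)
\]
for some $c_1,c_2>0$ that do not depend on $i$. This expression is convex in $i$, so the set where $m_y<0$ is an interval. Given a convex function $\phi$, choose an affine function $\phi_0$ with $\phi\le\phi_0$ on this interval and $\phi\ge\phi_0$ outside it. Since $m_y$ annihilates affine functions, $\sum m_y\phi=\sum m_y(\phi-\phi_0)\ge0$. Hence $R\ge0$.

The row sums are
\[
\sum_{x'}m_y(x')\frac{x'^2}2=\frac14+\frac{1-4\delta^2}{4(2s-3)(4s^2-1)},\qquad s\ge\delta+1 .
\]
They exceed $1/4$ only if $\delta=0$ and $s\ge2$. This gives \eqref{eq:rows} and $\kappa\le4/15$. The first part of \eqref{eq:kappa} is now proved.

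\subsection*{Large triples}

For the second part of \eqref{eq:kappa} we may assume that $z=2q+3\delta$ is large. If $\delta\ge q$, then $s\ge z/5$ in every row, and \eqref{eq:rows} suffices. Otherwise $q\ge z/5$. Call a level \emph{low} if $x\le3q/4$. Low levels have $s\ge z/8$, so their row sums are at most $1/4+2/z$.

In all three cases, $\mu_y$ is a shifted hypergeometric law with at most $q$ draws and mean at most $q/2+1$. Hoeffding's inequality \cite{Hoeffding} gives $\mu_y(x'>3q/4)\le Ce^{-cq}$. By the formulas for $R$, every row has mass at most $\eta=Cq^2e^{-cq}$ outside the low levels.

Take an eigenvector of $R$ for $\kappa$. Let $v$ be its largest absolute value, and let $v_0$ be its largest absolute value on the low levels. Then
\[
\kappa v\le\tfrac12v_0+\eta v,\qquad\kappa v_0\le\Big(\frac14+\frac2z\Big)v_0+\eta v .
\]
For large $z$ we have $\eta\le1/8$, and the first inequality gives $v\le4v_0$. The second then gives $\kappa\le1/4+2/z+4\eta$. This proves \eqref{eq:kappa}, and with it part (a).

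\subsection*{The exceptional triple}

Let $(p,q)=(2,2)$. Then $\delta=0$, and the only row of $R$ for $\alpha=\beta=0$ has $s=1$. By the cases above, $\kappa$ can only occur for $\alpha=\beta=1$. This sector is spanned by $\chi\chi'$, which has eigenvalue $1/2$. Hence $H$ has the simple eigenvalue $1$, with eigenfunction
\[
f=\sum_{i=1}^3\chi(S_i)\chi'(T_i),
\]
and its other positive eigenvalues are at least $3/2$.

A pair $e$ has $s_e=2$ exactly when the third set has level $0$, which singles out one $e$-class. On this class $f=\pm2\psi_\sigma$ with $\sigma=\{P,Q\}$. On any other $e$-class the states differ only by exchanging the two sets, so $f$ is constant there. Thus $(h_e-\Psi_e)f=0$.

The self-adjoint operators $H^2-H$ and $\sum_e(h_e-\Psi_e)$ therefore both annihilate $f$. On the orthogonal complement of $f$,
\[
H^2-H\succeq\tfrac12H\succeq\tfrac12\sum_e(h_e-\Psi_e).
\]
This proves part (b). \qed

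\end{document}
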